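# Variables versus Size in Refutations of the Infinitary Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schematic cut elimination turns the infinitary pigeonhole principle with $n$ colours into a first-order clause set, for which Cerna gave a refutation of factorial size. We ask how small a resolution refutation can be when derived clauses may be instantiated and reused. Size is counted in symbols, and equality is uninterpreted. The answer depends on the number $v$ of variables allowed in a clause. Polynomial size is attained with $O(n/\log\log n)$ variables and requires $\Omega(n/\log n)$. For $v$ up to a small multiple of $n/\log^3 n$, the least size lies between $2^{\Omega(n/\log^2(v+2))}$ and $2^{O(n/\log(v+2))}$. In that range we also express its logarithm, up to a constant factor, through the resolution complexity of the weak pigeonhole principle. For quantifier-free proofs with substitution the trade-off is tight: the logarithm of the least size is $\Theta(n/(v+1)+\log n)$. One of our constructions refutes the propositional pigeonhole principle with $n$ holes and sufficiently many pigeons in size $2^{O(\sqrt n)}$, improving the bound $2^{O(\sqrt{n\log n})}$ of Buss and Pitassi.

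## 1 Introduction

Gentzen's cut elimination theorem [10] removes the lemmas from a proof and exposes the terms that witness its conclusion. The CERES method of Baaz and Leitsch [1] hands this task to resolution. The cuts are encoded as an unsatisfiable clause set, and a refutation of that set becomes the skeleton of the new proof. Dunchev, Leitsch, Rukhaia and Weller [9] extended the method to recursively defined sequences of proofs.

A test case for this extension is the *Non-injectivity Assertion* (NiA): a function from the natural numbers to a set of $n$ colours repeats a value. Cerna and Leitsch [6] extracted its clause set and refuted it. They remarked that they could not prove their nested max-terms to be necessary. Cerna [5] introduced carriage return lists in order to express the refutation, which runs through every ordering of the colours. Later work [7, 13] developed more expressive schematic calculi. Our concern is size rather than expressibility.

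Two versions of the refutation appear in [5]. The first has linearly many variables in a clause. The second becomes ground once its substitution schema is applied, and its terms are exponentially large. Both unfold into trees of factorial size. This suggests asking what the variables can buy.

Let $S(n,v)$ be the least size of a resolution refutation with at most $v$ variables in each clause, where clauses may be instantiated and reused. We prove the following, with $c_0>0$ an absolute constant and $\varepsilon>0$ fixed.

| Variables per clause | Least size $S(n,v)$ |
|---|---|
| fixed $v$ | $2^{\Theta(n)}$ |
| $v+1\le c_0n/\log^3n$ | between $2^{\Omega(n/\log^2(v+2))}$ and $2^{O(n/\log(v+2))}$ |
| $v=o(n/\log n)$ | superpolynomial |
| $v\ge 3n/(\varepsilon\log n)$ | $2^{O(n^\varepsilon)}$ |
| $v\ge 3n/\log\log n$ | polynomial |

Thus the factorial can be lowered to a polynomial, with the colours treated in one fixed order. Yet the size stays nearly exponential until almost linearly many variables are available. Writing terms with sharing does not remove the need for $n^{1-o(1)}$ variables in a polynomial refutation (Thm. 21). Neither does allowing arbitrary propositional reasoning (Thm. 22).

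The first two rows come from a characterization. Let $R(m,n)$ be the least length of a propositional resolution refutation of the pigeonhole principle with $m$ pigeons and $n$ holes. For $v+1\le c_0n/\log^3n$ we show that

$$\log S(n,v)=\Theta\Big(\min_{m>n}\Big(\frac{m}{v+1}+\log R(m,n)\Big)\Big).$$

In this range a variable supplies about $\log S$ further pigeons and gives no other advantage.

Much is known about $R(m,n)$. Haken [11] proved $R(n+1,n)=2^{\Omega(n)}$, Buss and Turán [4] proved $R(m,n)\ge2^{\Omega(n^2/m)}$, and Razborov [14] proved $R(m,n)\ge 2^{\Omega(n/\log^2m)}$. Buss and Pitassi [3] showed that sufficiently many pigeons bring the length down to $2^{O(\sqrt{n\log n})}$, which is the best upper bound we know of (see the account in [8]). We lower it to $2^{O(\sqrt n)}$. This matches the lower bound of Razborov, Wigderson and Yao [15] for their rectangular calculus.

Three ideas are borrowed.

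- Discarding one group of pigeons for each hole is the idea of Buss and Pitassi [3].
- Reusing a clause under a renaming of pigeons is Krishnamurthy's symmetry argument [12]. Our construction reduces to it when linearly many variables are allowed.
- Our lower bound for $R(m,n)$ is Razborov's proof [14] with fewer threshold levels.

The main new steps are a pruning argument that keeps sets of pigeons cheap to describe, and the extraction of a propositional refutation from a first-order one by means of Strahler numbers.

Sec. 2 fixes the clause sets and size measures. In Sec. 3 we bound $R(m,n)$, and in Sec. 4 we construct refutations of the NiA clause set. Sec. 5 goes in the opposite direction and extracts propositional refutations. The trade-offs are derived in Sec. 6, and Sec. 7 lists the remaining gaps.

## 2 The NiA Clause Set and Its Refutations

Logarithms are binary, implied constants are absolute, and $n$ is sufficiently large. We write $[n]=\{1,\dots,n\}$.

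Terms are built from variables, the constant $0$, a unary symbol $s$ and a binary symbol $\max$. Atoms have the form $t\le r$ or $f(t)=c$ with $c\in[n]$. As in [5], there are no inference rules for equality. A clause is a set of literals, often written as a sequent.

**Definition 1 (NiA clause set [5, 6]).** The set $C_n$ consists of

$$
\begin{array}{ll}
C1 & \vdash \alpha\le\alpha\\
C2 & \max(\alpha,\beta)\le\gamma\vdash\alpha\le\gamma\\
C3 & \max(\alpha,\beta)\le\gamma\vdash\beta\le\gamma\\
C4(c) & f(\beta)=c,\ f(\alpha)=c,\ s(\beta)\le\alpha\vdash\qquad(c\in[n])\\
C5 & \vdash f(\alpha)=1,\dots,f(\alpha)=n.
\end{array}
$$

Up to the names of the colours, this is the set $C(n-1)$ of [5].

**Definition 2 (Refutation).** A clause $E$ *follows from* $D_1,D_2$ if there are substitutions $\sigma_1,\sigma_2$ and an atom $A$, the *pivot*, such that

$$D_1\sigma_1\subseteq E\cup\{A\},\qquad D_2\sigma_2\subseteq E\cup\{\neg A\}.$$

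A *refutation* of $C_n$ is a sequence of clauses ending in the empty clause, each of which is an instance of a member of $C_n$ or follows from earlier ones.

Its *length* is the number of clauses, and its *size* is the number of symbols in them. Its *shared size* is the number of clauses, plus the number of literal occurrences, plus the number of distinct subterms. We write $S(n,v)$ and $T(n,v)$ for the least size and least shared size of a refutation with at most $v$ variables in each clause.

The rule covers resolution with most general unifiers, factoring, instantiation and weakening. Substitutions are not charged for. Our lower bounds therefore hold for ordinary first-order resolution, and in particular for tree refutations. Our upper bounds use both instantiation and the reuse of clauses.

Every refutation has length at least $n$. Indeed, without $C4(c)$ the remaining clauses are satisfied by the constant function $f=c$ and the total relation $\le$.

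**Definition 3 (Pigeonhole clause set).** The propositional clause set $\mathrm{PHP}(m,n)$ has atoms $P_{p,c}$ for $m$ pigeons $p$ and holes $c\in[n]$. Its clauses are the *pigeon axioms* $\bigvee_c P_{p,c}$ and the *hole axioms* $\neg P_{p,c}\vee\neg P_{q,c}$ for $p\ne q$. It is unsatisfiable exactly when $m>n$. In that case $R(m,n)$ is the least length of a refutation by the rule of Def. 2.

Without substitutions, that rule is ordinary resolution with weakening.

## 3 Refutation of the Weak Pigeonhole Clause Set

For a set $X$ of pigeons and $0\le t\le n$, let

$$D(X,t)=\bigvee_{p\in X}\ \bigvee_{c\le t}P_{p,c}.$$

The clause $D(X,0)$ is empty. If $X\ne\emptyset$, then $D(X,n)$ is a weakening of a pigeon axiom. Our refutations pass from $t=n$ to $t=0$ by the following standard step.

**Lemma 4.** Let $X\neq\emptyset$ and $t<n$, and for each $p\in X$ let $X_p\subseteq X\setminus\{p\}$. Then $D(X,t)$ is derivable in $O(|X|^2)$ steps from the clauses $D(X_p,t+1)$ and the hole axioms for the pairs $p,q$ with $q\in X_p$.

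*Proof.* For each $p$, resolve $D(X_p,t+1)$ with $\neg P_{p,t+1}\vee\neg P_{q,t+1}$ for all $q\in X_p$. After weakening, this gives $D(X,t)\vee\neg P_{p,t+1}$. Now fix some $p_0\in X$, and use these clauses to remove the literals $P_{q,t+1}$ from $D(X_{p_0},t+1)$. ∎

The aim is to apply the lemma to as few sets $X$ as possible. Buss and Pitassi divide the pigeons into groups, discard groups one at a time, and then continue inside a single group. We continue inside a constant fraction of the groups, chosen so that their positions have a short description.

**Definition 5 (Cost).** A set $A=\{a_1<\dots<a_\ell\}\subseteq\mathbb N$ has *gaps* $g_i=a_{i+1}-a_i$ and *cost* $\sum_i\log(2g_i)$. Its *subdivision* is $\{4a+i: a\in A,\ 0\le i\le3\}$.

**Lemma 6.**

1. Deleting an element does not increase the cost.
2. A set of $2k$ elements and cost at most $10k$ has a $k$-element subset whose subdivision has cost at most $10k$.
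3. At most $m\,2^{20k}$ subsets of $\{0,\dots,m-1\}$ of a given size have cost at most $10k$.

*Proof.* (1) Deleting an end element removes a gap. Deleting an inner element replaces gaps $g,g'$ by $g+g'$, and $2(g+g')\le(2g)(2g')$.

(2) Either the first $k$ or the last $k$ elements have cost at most $5k$. Subdividing them turns each gap $g$ into $4g-3$, which adds at most $2k$ to the cost. It also creates $3k$ gaps of length one, which add $3k$.

(3) A set is determined by its least element and its gaps. Give a sequence of gaps the weight $\prod_i(2g_i)^{-2}$. The sequences of a given length have total weight at most $1$, because $\sum_{g\ge1}(2g)^{-2}<1$. A sequence of cost at most $10k$ has weight at least $2^{-20k}$. ∎

**Lemma 7.** Let $k,\rho\ge1$ be integers with $2k\rho\ge n$, and let $m=k4^\rho$. Then $R(m,n)\le2^{20k}m^{O(1)}$.

*Proof.* Note that $m\ge4k\rho>n$. Number the pigeons $0,\dots,m-1$. The *cell* $a$ of *level* $j$ is the interval $[a4^j,(a+1)4^j)$. Subdividing a set of cells of level $j\ge1$ gives a set of cells of level $j-1$ with the same union.

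For $0\le t<n$, write $t=2kq+i$ with $0\le i<2k$, so that $q\le\rho-1$. A *$t$-position* is a set of $4k-i$ cells of level $\rho-1-q$ whose cost is at most $10k$. We derive $D(X,t)$ for the union $X$ of every $t$-position, by downward induction on $t$.

Fix such an $X$ and a pigeon $p\in X$. Delete the cell containing $p$. By Lem. 6(1) the cost is still at most $10k$. There are three cases.

- If $t+1=n$, let $X_p$ be the union of the remaining cells. It is nonempty, so $D(X_p,n)$ follows from a pigeon axiom.
- If $t+1<n$ and $i+1<2k$, the remaining cells form a $(t+1)$-position. Let $X_p$ be its union.
- If $t+1<n$ and $i+1=2k$, then $2k$ cells remain and their level is at least $1$. Lem. 6(2) selects $k$ of them whose subdivision is a $(t+1)$-position. Let $X_p$ be its union.

In each case $X_p\subseteq X\setminus\{p\}$ and $D(X_p,t+1)$ is available. Lem. 4 then yields $D(X,t)$.

The set of all $4k$ cells of level $\rho-1$ is a $0$-position, so we reach the empty clause. By Lem. 6(3), the length is $O(n\cdot m2^{20k}\cdot m^2)$. ∎

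For the opposite direction we need Razborov's bound with $\log(2m/n)$ in place of $\log m$. The proof is in Appendix A.

**Lemma 8.** For $m>n$ we have $\log R(m,n)=\Omega\big(n/\log^2(2m/n)\big)$.

**Theorem 9.** For $m>n$,

$$\Omega\Big(\frac{n}{\log^2(2m/n)}\Big)\le\log R(m,n)\le O\Big(\frac{n}{\log(2m/n)}+\log m\Big).$$

Moreover, $R(m,n)\le2^{O(\sqrt n)}$ for some $m=2^{O(\sqrt n)}$, and hence for all larger $m$.

*Proof.* The lower bound is Lem. 8. If $m<4n$, apply Lem. 4 to the nonempty subsets of $n+1$ pigeons, with $t=n+1-|X|$ and $X_p=X\setminus\{p\}$. This gives length $2^{O(n)}$.

If $m\ge4n$, apply Lem. 7 with $\rho=\lfloor\log_4(m/n)\rfloor$ and $k=\lceil n/(2\rho)\rceil$. This uses $k4^\rho\le m$ pigeons. For the last claim take $k=\rho=\lceil\sqrt n\rceil$. ∎

## 4 Refutation of the NiA Clause Set with Few Variables

Write $t\sqsubseteq r$ if $t=r$, or if $r=\max(r_1,r_2)$ and $t\sqsubseteq r_i$ for some $i$. This relation is transitive. We call the atom $t\le r$ *evident* if $t\sqsubseteq r$.

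An evident atom is derived from the instance $\vdash r\le r$ of $C1$ by descending from $r$ to $t$ with $C2$ and $C3$. It can therefore be deleted from an antecedent in a number of steps linear in the depth of $r$, without new variables or terms.

**Definition 10 (Chains).** Let $\mu_0(x)=x$ and $\mu_{a+1}(x)=\max(s(\mu_a(x)),\mu_a(x))$. The *chain* of length $b$ on a term $z$ is $\mu_0(z),\dots,\mu_{b-1}(z)$. For terms $z_1,\dots,z_u$, let

$$H(z_1,\dots,z_u;b)=\{\,s(\mu_a(z_i))\le\mu_{a'}(z_{i'})\ :\ i<i',\ \ a,a'<b\,\}.$$

The Herbrand terms of [5] form a chain on $0$. By induction, $\mu_a(x)$ has $3\cdot2^a-2$ symbols, and

$$\mu_a(\mu_{a'}(x))=\mu_{a+a'}(x),\qquad x\sqsubseteq\mu_a(x),\qquad s(\mu_a(x))\sqsubseteq\mu_{a'}(x)\ \text{ for }a<a'.$$

List the $u$ chains one after another. Whenever $p$ precedes $q$ in the list, the atom $s(p)\le q$ is evident or belongs to $H$. Under the hypotheses $H$, the listed terms therefore behave like pigeons.

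**Lemma 11.** Let $z_1$ be $0$ or a variable, and let $z_2,\dots,z_u$ be further distinct variables. From $H(z_1,\dots,z_u;b)\vdash$ the empty clause is derivable without new variables, in shared size $(ub)^{O(1)}$ and with terms of size $u2^{O(b)}$.

*Proof.* If $u=1$, then $H$ is empty. Otherwise, join all the terms $s(\mu_a(z_i))$ with $i<u$ and $a<b$ by $\max$ into one term $w$, and substitute $w$ for $z_u$. The hypotheses with $i'=u$ become evident, since

$$s(\mu_a(z_i))\sqsubseteq w\sqsubseteq\mu_{a'}(w).$$

The other hypotheses are unchanged. Deleting the evident atoms leaves $H(z_1,\dots,z_{u-1};b)\vdash$, and we repeat. Each round uses terms of size $O(ub4^b)$ and depth $O(ub)$, and introduces $O(ub)$ distinct subterms. ∎

**Lemma 12.** For all $m>n$ and $v\ge0$,

$$S(n,v)\le R(m,n)\,m^{O(1)}\,2^{O(m/(v+1))},\qquad T(n,v)\le R(m,n)\,m^{O(1)}.$$

*Proof.* Let $u=\min(v+1,m)$ and $b=\lceil m/u\rceil$. Take chains of length $b$ on $0,y_1,\dots,y_{u-1}$, with hypotheses $H$, and choose $m$ of their terms as pigeons.

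In a refutation of $\mathrm{PHP}(m,n)$, replace $P_{p,c}$ by $f(p)=c$ and add $H$ to every antecedent. Inferences are preserved, and pigeon axioms follow from $C5$. A hole axiom follows from an instance of $C4(c)$ whose $\le$-atom is evident or belongs to $H$.

We obtain $H\vdash$ and finish by Lem. 11. Each clause has $O(m^2)$ literals and contains only the variables $y_1,\dots,y_{u-1}$. ∎

That construction never instantiates a lemma until the very end. The next one does so at every step. It uses renaming to discard a chain, and the identity $\mu_a\circ\mu_{a'}=\mu_{a+a'}$ to cut chains in half.

**Lemma 13.** For $2\le v\le2n$,

$$\log S(n,v)=O\big(\log n+2^{3n/v}\big),\qquad\log T(n,v)=O(\log n+n/v).$$

*Proof.* Let $X_{w,j}$ be the union of the chains of length $2^j$ on the variables $y_1,\dots,y_w$. Define the clause

$$G(w,j,t):\qquad H(y_1,\dots,y_w;2^j)\ \vdash\ \{f(p)=c\ :\ p\in X_{w,j},\ c\le t\}.$$

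We use three derivations.

(a) For $w\ge1$, the clause $G(w,j,n)$ is a weakening of an instance of $C5$.

(b) For $w\ge2$ and $t<n$, the clause $G(w,j,t)$ is derivable from $G(w-1,j,t+1)$. For $p\in X_{w,j}$, let $X_p$ be $X_{w,j}$ without the chain of $p$. Rename the variables of $G(w-1,j,t+1)$, preserving their order, so as to skip that chain. The succedent becomes $D(X_p,t+1)$, with $P_{q,c}$ read as $f(q)=c$. The antecedent becomes a subset of $H(y_1,\dots,y_w;2^j)$. Now apply Lem. 4, carrying these hypotheses along. The hole axioms it needs concern terms in different chains, so they follow from $C4(t+1)$ by weakening.

(c) The clause $G(w,j+1,t)$ is derivable from $G(2w,j,t)$. Substitute simultaneously $y_{2i-1}\mapsto y_i$ and $y_{2i}\mapsto\mu_{2^j}(y_i)$. Chains $2i-1$ and $2i$ become the two halves of the chain of length $2^{j+1}$ on $y_i$. The hypotheses between them become evident and are deleted. All other hypotheses land in $H(y_1,\dots,y_w;2^{j+1})$.

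Put $u=\lfloor v/2\rfloor$ and $J=\lceil n/u\rceil-1$. By Lem. 11, it suffices to derive $G(2u,J,0)$. Working backwards, $u$ uses of (b) reduce this to $G(u,J,u)$. Then (c) reduces it to $G(2u,J-1,u)$, and so on. Since $u(J+1)\ge n$, we reach $t=n$ while $j\ge0$ and $w\ge u$, and there (a) applies.

Every clause has at most $2u\le v$ variables. With $b=2^J\le2^{3n/v}$, the shared size is $(nb)^{O(1)}$ and every term has size $n2^{O(b)}$. ∎

## 5 Extraction of a Propositional Refutation

We now show that a refutation with few variables and small terms conceals a propositional refutation with few pigeons. On ground terms, interpret $\le$ as $\sqsubseteq$. This makes $C1$, $C2$ and $C3$ true. It remains to group the ground terms into pigeons.

**Definition 14 (Height and class).** The *height* of a term is its Strahler number (see [16]). Variables and $0$ have height $0$, and

$$h(s(t))=h(t),\qquad h(\max(t,r))=\begin{cases}h(t)+1&\text{if }h(t)=h(r),\\ \text{the larger of }h(t),h(r)&\text{otherwise.}\end{cases}$$

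The *parity* of a ground term is given by $\pi(0)=0$ and $\pi(s(t))=1-\pi(t)$. The parity of $\max(t,r)$ is $0$ if $h(t)=h(r)$, and otherwise it is the parity of the higher argument. The *class* of a ground term is $\kappa(t)=(h(t),\pi(t))$.

A term of height $k$ has depth at least $k$ and at least $2^k$ leaves. Every pair in $\mathbb N\times\{0,1\}$ is the class of some ground term. For a ground substitution $\theta$, the class of $t\theta$ depends only on $t$ and the classes $\kappa(x\theta)$.

**Lemma 15.**

1. If $t,r$ are ground and $s(t)\sqsubseteq r$, then $\kappa(t)\ne\kappa(r)$.
2. Let $\theta$ be ground, and let $a$ be the largest of $0$ and the heights $h(x\theta)$ for variables $x$ of $t$. Then $a\le h(t\theta)\le a+h(t)$.

*Proof.* (1) Ascend from $s(t)$ to $r$ through occurrences of $\max$. The height never falls, and a step that preserves the height also preserves the parity. So $h(r)=h(t)$ implies $\pi(r)=\pi(s(t))\ne\pi(t)$.

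(2) A term is at least as high as its subterms, which gives the first inequality. The rule for $h(\max(t,r))$ is monotone in both heights and commutes with adding a constant to both. The second inequality follows by induction on $t$. ∎

For the rest of the section, fix a refutation with at most $v$ variables in each clause, and an integer $B\ge1$ exceeding the height of every term in it. Its ground instances can still be arbitrarily high. However, a single instance meets only a few intervals of heights, and we give these temporary names.

**Definition 16 (Images).** The *block* of a ground term $t$ is $\lfloor h(t)/B\rfloor$. Let $D$ be a clause of the refutation and $\theta$ a ground substitution. A *naming* of $D\theta$ is an injection $\nu$ from the blocks of the arguments of $f$ in $D\theta$ into $[2v+3]$.

The *image* of $D\theta$ under $\nu$ is obtained by deleting all $\le$-literals and replacing each atom $f(t)=c$ by $P_{p,c}$, where

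$$p=\big(\nu(\lfloor h(t)/B\rfloor),\ h(t)\bmod B,\ \pi(t)\big).$$

The instance $D\theta$ is *live* if all its $\le$-literals are false when $\le$ is read as $\sqsubseteq$.

By Lem. 15(2), the heights in $D\theta$ lie in at most $v+1$ intervals of $B$ consecutive integers. At most $2v+2$ blocks therefore occur, so namings exist and always leave a name unused. There are $(4v+6)B$ pigeons in all. Two arguments of $f$ in $D\theta$ receive the same pigeon exactly when they have the same class.

**Lemma 17.** Each clause $D$ has at most $(6Bv+2)^v(2v+3)^{2v+2}$ images.

*Proof.* Sort the number $0$ and the heights $h(x\theta)$ of the variables of $D$. Suppose that two consecutive values $a<a'$ satisfy $a'-a>3B$. Change $\theta$ so that every variable of height at least $a'$ becomes lower by $B$ and keeps its parity. Call a subterm of $D$ *high* if it contains one of these variables.

By Lem. 15(2), both before and after the change, high subterms have height above $a+2B$ and all other subterms have height below $a+B$. So a $\max$ with exactly one high argument takes the class of that argument. By induction on terms, every high subterm becomes lower by exactly $B$ and keeps its parity. The other subterms are unaffected.

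High terms thus move down one block and keep their residues modulo $B$. They share no block with the other terms, before or after the change. Hence every naming can be carried over to the new instance, with the same image.

Each change lowers the sum of the heights of the variables, so the process stops. At that point all variables have height at most $3Bv$. There are at most $(6Bv+2)^v$ such assignments of classes, and at most $(2v+3)^{2v+2}$ namings for each. ∎

**Theorem 18.** Suppose that $C_n$ has a refutation of length $N$ with at most $v$ variables in each clause and all terms of height less than $B$, where $B\geq1$ is an integer. Then $m=(4v+6)B$ exceeds $n$, and

$$\log R(m,n)\le\log N+O\big((v+1)\log(B(v+2))\big).$$

*Proof.* For each clause of the refutation in turn, list the distinct images of its live instances. We claim that this list is a refutation of $\mathrm{PHP}(m,n)$. Then $m>n$ by soundness, and Lem. 17 bounds the length.

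Instances of $C1$, $C2$ and $C3$ are never live. An image of an instance of $C5$ is a pigeon axiom. In a live instance of $C4(c)$, the two arguments of $f$ have different classes by Lem. 15(1), so its images are hole axioms.

Now let $E$ follow from $D_1,D_2$ with substitutions $\sigma_1,\sigma_2$ and pivot $A$. Let $K$ be the image of a live instance $E\theta$ under a naming $\nu$. Extend $\theta$ by sending all other variables to $0$. Then

$$D_1\sigma_1\theta\subseteq E\theta\cup\{A\theta\},\qquad D_2\sigma_2\theta\subseteq E\theta\cup\{\neg A\theta\}.$$

If $A$ is a $\le$-atom, one of $A\theta$ and $\neg A\theta$ is false. The corresponding premise instance is live, and its image under the restriction of $\nu$ is contained in $K$. So $K$ follows by weakening.

If $A\theta$ is $f(t)=c$, both premise instances are live. Extend $\nu$ to the block of $t$, using a spare name if necessary, and let $p$ be the resulting pigeon of $t$. Under the restrictions of this naming, the two images are contained in $K\cup\{P_{p,c}\}$ and $K\cup\{\neg P_{p,c}\}$. So $K$ follows from them.

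Finally, the empty clause is live and is its own image. ∎

## 6 The Trade-off between Variables and Size

### 6.1 Resolution

Define

$$\Lambda(n,v)=\min_{m>n}\Big(\frac m{v+1}+\log R(m,n)\Big).$$

**Theorem 19.** There is a constant $c_0>0$ such that, whenever $v+1\le c_0n/\log^3n$, we have $\log S(n,v)=\Theta(\Lambda(n,v))$ and

$$\Omega\Big(\frac n{\log^2(v+2)}\Big)\le\log S(n,v)\le O\Big(\frac n{\log(v+2)}\Big).$$

*Proof.* We first estimate $\Lambda$ for $v+2\le n$. Taking $m=\lceil n\sqrt{v+2}\,\rceil$ in Thm. 9 gives

$$\Lambda=O(n/\log(v+2)).$$

For a lower bound, consider any $m>n$. If $m\ge(v+2)n$, then $m/(v+1)\ge n$. Otherwise $\log(2m/n)\le2\log(v+2)$, and Lem. 8 applies. So for an absolute constant $c_1>0$,

$$\Lambda\ge\frac{c_1n}{\log^2(v+2)}\ge\frac{c_1n}{\log^2n}.\tag{1}$$

It remains to prove $\log S=\Theta(\Lambda)$, where $S=S(n,v)$. An $m$ attaining the minimum satisfies $m\le(v+1)\Lambda=O(n^2)$. Lem. 12 therefore gives $\log S=O(\Lambda+\log n)=O(\Lambda)$.

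For the converse we may assume $S<2^n$, since $\Lambda=O(n)$. Apply Thm. 18 to a smallest refutation, with $B=\lfloor\log S\rfloor+1\le n$. Using $m=(4v+6)B$ in the definition of $\Lambda$, we obtain

$$\Lambda\le6B+\log S+c_2(v+1)\log n$$

for an absolute constant $c_2$. Choose $c_0=c_1/(2c_2)$. By (1), the last summand is then at most $\Lambda/2$. Hence $\Lambda=O(\log S)$. ∎

**Theorem 20.** For every $v\ge0$, each refutation of $C_n$ with at most $v$ variables per clause contains a term with at least $2^{n/(4v+6)-1}$ symbols. Consequently $S(n,v)$ is superpolynomial when $v=o(n/\log n)$. On the other hand, $S(n,v)\le2^{O(n^\varepsilon)}$ for fixed $\varepsilon>0$ and $v\ge3n/(\varepsilon\log n)$, and $S(n,v)$ is polynomial for $v\ge3n/\log\log n$.

*Proof.* Let $B-1$ be the largest height of a term in the refutation. Thm. 18 gives $B>n/(4v+6)$, and that term has at least $2^{B-1}$ leaves. The upper bounds follow from Lem. 13, since $S(n,v)$ does not increase with $v$. ∎

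Height increases only at occurrences of $\max$. So the nested max-terms of [5, 6] cannot be avoided in a refutation with few variables.

### 6.2 Shared terms

Schemata abbreviate large terms by defined symbols, and theorem provers store them with sharing. Many variables are needed even when terms are shared, because the length bound in Thm. 18 depends only weakly on $B$.

**Theorem 21.** For $0\le v\le n$,

$$\Omega\Big(\Big(\frac n{v+1}\Big)^{1/3}\Big)\le\log T(n,v)\le O\Big(\log n+\min\Big(\sqrt n,\frac n{v+1}\Big)\Big).$$

In particular, polynomial shared size requires $\Omega(n/\log^3n)$ variables per clause, and $O(n/\log n)$ suffice.

*Proof.* The upper bound follows from Lem. 13, and from Lem. 12 together with Thm. 9.

For the lower bound let $T=T(n,v)\ge n$. In an optimal refutation every term has depth less than $T$, so Thm. 18 applies with $N\le T$ and $B=T$. Here $m=(4v+6)T=T^{O(1)}$. Combining with Lem. 8 gives $n/\log^2T=O((v+1)\log T)$. ∎

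### 6.3 Open refutations

An *open refutation* of $C_n$ is a sequence of quantifier-free formulae ending in $\bot$. Each formula is an instance of a clause of $C_n$, a substitution instance of an earlier formula, or a tautological consequence of at most two earlier formulae. This includes the usual Frege systems with modus ponens, extended by term substitution. For these systems the trade-off can be determined up to constant factors in the exponent.

**Theorem 22.** For $0\le v\le n$, the least size of an open refutation of $C_n$ with at most $v$ variables per formula is

$$2^{\Theta(n/(v+1)+\log n)}.$$

The upper bound holds in a Frege system with term substitution. In particular, polynomial size is possible exactly when $v=\Omega(n/\log n)$.

*Proof.* Buss [2] proved that $\mathrm{PHP}(n+1,n)$ has Frege refutations of size $n^{O(1)}$. Use such a refutation in the proof of Lem. 12, writing each line $\varphi$ as $\bigwedge H\to\varphi$. This has polynomial overhead. So does the simulation of the remaining resolution steps, including those of Lem. 11. The resulting size is $n^{O(1)}2^{O(n/(v+1))}$.

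For the lower bound, at least $n$ lines are needed, as in Sec. 2. Let $B-1$ be the largest height of a term in the refutation, and suppose that $6(v+1)B\le n$. By Lem. 15(2), a ground instance of a line contains terms of at most $2(v+1)B$ classes.

Call a ground formula *safe* if it is true whenever $\le$ is read as $\sqsubseteq$ and $f$ is given by an injection from the classes of its arguments into $[n]$. We show by induction that all ground instances of all lines are safe.

For instances of $C_n$ this follows from Lem. 15(1). The property is clearly preserved by substitution. For a tautological inference, take a ground instance of the conclusion and an injection for it. Extend the substitution to the premises. The three ground formulae together involve at most $6(v+1)B\le n$ classes, so the injection extends as well. The premises are then true by induction, and hence so is the conclusion.

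But $\bot$ is not safe. Therefore $B>n/(6(v+1))$, and some term has at least $2^{n/(6(v+1))-1}$ symbols. ∎

## 7 Conclusion

With reuse of lemmas, the factorial refutation of the NiA clause set can be replaced by a polynomial one. The price is an almost linear number of variables in a clause. With $v+1\le c_0n/\log^3n$, first-order resolution gains only what propositional resolution gains from additional pigeons.

Two gaps remain for the size of resolution refutations. The bounds of Thm. 19 differ by a factor $\log(v+2)$ in the exponent, and closing the gap in Thm. 9 for polynomial $m$ would close this one. The number of variables needed for polynomial size is located only between $n/\log n$ and $n/\log\log n$, whereas Thm. 22 determines it for open refutations. The bounds for shared size in Thm. 21 do not match either.

Finally, our refutations reuse clauses under different substitutions, while the resolution proof schemata of [5, 9] unfold into trees. We do not claim that they can be written in those formalisms. A schematic calculus that preserves this reuse would be a natural next step.

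## References

1. M. Baaz, A. Leitsch. Cut-elimination and redundancy-elimination by resolution. *J. Symbolic Computation* 29 (2000).
2. S. Buss. Polynomial size proofs of the propositional pigeonhole principle. *J. Symbolic Logic* 52 (1987).
3. S. Buss, T. Pitassi. Resolution and the weak pigeonhole principle. *CSL '97*, LNCS 1414.
4. S. Buss, G. Turán. Resolution proofs of generalized pigeonhole principles. *Theoretical Computer Science* 62 (1988).
5. D. Cerna. A generalized resolution proof schema and the pigeonhole principle. arXiv:1608.07792.
6. D. Cerna, A. Leitsch. Analysis of clause set schema aided by automated theorem proving: a case study. arXiv:1503.08551.
7. D. Cerna, A. Leitsch, A. Lolic. Schematic refutations of formula schemata. arXiv:1902.08055.
8. S. de Rezende, J. Nordström, K. Risse, D. Sokolov. Exponential resolution lower bounds for weak pigeonhole principle and perfect matching formulas over sparse graphs. arXiv:1912.00534.
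9. C. Dunchev, A. Leitsch, M. Rukhaia, D. Weller. CERES for first-order schemata. arXiv:1303.4257.
10. G. Gentzen. Untersuchungen über das logische Schließen. *Mathematische Zeitschrift* 39 (1935).
11. A. Haken. The intractability of resolution. *Theoretical Computer Science* 39 (1985).
12. B. Krishnamurthy. Short proofs for tricky formulas. *Acta Informatica* 22 (1985).
13. A. Leitsch, A. Lolic, S. Mahler. Schemata, cyclic proofs and Herbrand systems. arXiv:2606.23040.
14. A. Razborov. Resolution lower bounds for the weak functional pigeonhole principle. *Theoretical Computer Science* 303 (2003).
15. A. Razborov, A. Wigderson, A. Yao. Read-once branching programs, rectangular proofs of the pigeonhole principle and the transversal calculus. *Combinatorica* 22 (2002).
16. P. Flajolet, J.-C. Raoult, J. Vuillemin. The number of registers required for evaluating arithmetic expressions. *Theoretical Computer Science* 9 (1979).

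## Appendix A: Proof of Lem. 8

We follow Razborov [14], drawing the thresholds from $O(\log(2m/n))$ levels instead of $O(\log m)$. Put

$$L=2\lceil\log(m/n)\rceil+10,\qquad\delta=\lfloor n/(L+2)\rfloor.$$

We show that $R(m,n)\ge\exp\big(n/(128(L+2)^2)\big)$. If $\delta=0$, this follows from $R(m,n)\ge2$. Otherwise $\delta\ge n/(2(L+2))$, and it suffices to rule out a refutation of length

$$N<\exp(\delta^2/(32n))\le e^{\delta/128}.$$

Since $2^{L/2}\ge32m/n$ and $2^{L/2}\ge L+2$, we have $m2^{2-L}\le\delta/4$.

### A.1 Choice of thresholds

For a clause $E$ and a pigeon $p$, let $F_p(E)$ be the set of holes $c$ such that placing $p$ in $c$, and in no other hole, falsifies all literals of $E$ that mention $p$. Put $e_p(E)=\lfloor|F_p(E)|/\delta\rfloor$.

Choose thresholds $j_p\in\{2,\dots,L+1\}$ independently, with $\Pr[j_p\ge j]=2^{2-j}$ in that range. Call $p$ *heavy* in $E$ if $e_p(E)\le j_p$, and *very heavy* if $e_p(E)\le j_p-2$. Call $E$ *wide* if it has at least $\delta$ heavy pigeons.

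Fix $E$, and let $Y$ and $Z$ count its heavy and very heavy pigeons. A pigeon with $e_p(E)\le L-1$ is at most four times as likely to be heavy as to be very heavy. Any other pigeon is heavy with probability at most $2^{2-L}$. Hence

$$\mathbb E Y\le4\,\mathbb E Z+\delta/4.$$

If $\mathbb EY\le\delta/2$, the Chernoff bound gives $\Pr[Y\ge\delta]\le e^{-\delta/6}$. Otherwise $\mathbb EZ\ge\delta/16$, and it gives $\Pr[Z<\delta/32]\le e^{-\delta/128}$.

By the union bound, we can fix thresholds such that every wide clause of the refutation has at least $\delta/32$ very heavy pigeons.

### A.2 Dimension count

Let $k_p=j_p\delta\le n$. If $p$ is not heavy in $E$, then $|F_p(E)|\ge k_p+\delta$. If $p$ is very heavy, then $|F_p(E)|<k_p-\delta$.

Let $W=\bigotimes_p\mathbb Q^{k_p}$ and $\phi_p(c)=(1,c,\dots,c^{k_p-1})$. Any $k_p$ of the vectors $\phi_p(c)$ form a basis of $\mathbb Q^{k_p}$. For a partial map $a$ from pigeons to holes, let $W(a)\subseteq W$ be the tensor product whose factor at $p$ is the line through $\phi_p(a(p))$ if $a(p)$ is defined, and is $\mathbb Q^{k_p}$ otherwise.

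Call $a$ *admissible* for $E$ if it is injective and $a(p)\in F_p(E)$ throughout its domain. Let $V(E)$ be the sum of the spaces $W(a)$ over the admissible $a$ whose domain is the set of heavy pigeons of $E$.

For a wide clause $E$ of the refutation,

$$\frac{\dim V(E)}{\dim W}\le\prod_{p\text{ very heavy}}\frac{|F_p(E)|}{k_p}\le(1-\delta/n)^{\delta/32}<\frac1N.$$

So the sum $U$ of the spaces $V(E)$ over all wide clauses of the refutation is a proper subspace of $W$.

We show by induction that $V(E)\subseteq U$ for every clause $E$ of the refutation. This is immediate for wide clauses. In an axiom, all the pigeons mentioned are heavy and no admissible map is defined on all of them, so $V(E)=0$.

Now let $E$ be a clause that is not wide and follows from $D_1,D_2$ with pivot $P_{p,c}$. Let $I$ consist of $p$ and the heavy pigeons of $E$. We have

$$F_q(E)\subseteq F_q(D_1)\cap F_q(D_2)\quad(q\ne p),\qquad F_p(E)\subseteq F_p(D_1)\cup F_p(D_2).$$

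In particular, all heavy pigeons of $D_1$ and $D_2$ lie in $I$.

If $p$ is not heavy in $E$, an admissible map on the heavy pigeons of $E$ occupies fewer than $\delta$ holes. It therefore has at least $k_p$ admissible extensions to $p$, and their vectors span the factor at $p$. Thus, whether or not $p$ is heavy, $V(E)$ is the sum of the spaces $W(a)$ over the maps $a$ with domain $I$ that are admissible for $E$.

Each such $a$ is admissible for some $D_i$. Restricting it to the heavy pigeons of $D_i$ shows that $W(a)\subseteq V(D_i)\subseteq U$. This completes the induction.

The empty clause has no heavy pigeons, because $\lfloor n/\delta\rfloor\ge L+2$. Its space is therefore $W$, which contradicts $U\ne W$. ∎
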